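# Totally Corrective Boosting Algorithms and the Choice of the Regularizer

Claude

*Autonomous unpublished manuscript*

*Boosting, Margins, Bregman Divergences, Relative Entropy, Lower Bounds*

## Abstract

TotalBoost picks its distribution on the $N$ examples by minimizing the relative entropy while keeping the edges of all past hypotheses small. We ask how many iterations it needs when the entropy is replaced by another regularizer. For a separable regularizer $\sum_i\varphi(d_i)$ satisfying a mild regularity condition and a small precision parameter $\nu$, the worst case is $\Theta(\kappa/\nu^2)$, where
$$\kappa=\frac{\int_{1/N}^{1/2}\varphi''(x)\,dx}{\min_{1/N\le x\le 1/2}\,x\varphi''(x)}.$$
This holds down to exponentially small $\nu$, even if the weak learner always maximizes the edge. The entropy minimizes $\kappa$, and every fixed Rényi order $p\in(0,2]$ other than $1$ has $\kappa=\Theta(N^{|p-1|})$.

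We also show that no strictly convex regularizer, separable or not, improves on $1/\nu^2$ by more than a polylogarithmic factor once $N\ge 2\log_2(1/\nu)$. Finally, total correction can hurt: TotalBoost may need $\Omega(\ln N/\nu^2)$ iterations to reach a positive margin where the corrective AdaBoost$^*_\nu$ needs $O(\ln N/\nu)$.

## 1. Introduction

A totally corrective boosting algorithm is specified by one optimization problem: minimize a regularizer over the distributions on which every past hypothesis has a small edge (Kivinen & Warmuth, 1999). In this paper we determine how the regularizer affects the number of iterations.

Warmuth, Liao and Rätsch (2006) introduced TotalBoost$_\nu$, which uses the relative entropy and maximizes the margin to precision $\nu$ within $\lceil 2\ln N/\nu^2\rceil$ iterations. In closing they point out that their proof uses only two properties of the divergence: its range is $O(\ln N)$, and each step costs $\Omega(\nu^2)$. This leaves the converse open. Is their criterion a feature of the proof or of the algorithm? The proof credits each iteration only for the newest constraint. The older constraints might well rescue a divergence that fails the criterion, such as the squared Euclidean distance. Some other divergence might also guarantee the weak dependence on $\nu$ that they saw in their experiments.

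Earlier work does not settle this. Upper bounds for general divergences are known for corrective boosting (Naghibi & Pfister, 2014) and for the closely related level methods of convex optimization (Lemaréchal et al., 1995; Ben-Tal & Nemirovski, 2005). Klein and Young (2015) show that $\Omega(\ln N/\nu^2)$ hypotheses can be necessary when $N$ exceeds a fixed power of $1/\nu$. Their bound applies to all algorithms, so it cannot tell regularizers apart. No such bound holds for small $N$, where the center of gravity method needs only $O(N\ln(1/\nu))$ iterations (Levin, 1965; Newman, 1965). The closest lower bounds for particular algorithms that we know are the $\Omega(N)$ bound for LPBoost (Warmuth et al., 2007) and the bounds for quadratically regularized cutting plane methods of Zhang et al. (2010).

We show that for regular separable divergences the criterion is necessary as well as sufficient. The worst case number of iterations is of order $\kappa/\nu^2$, where $\kappa$ is the range divided by the smallest curvature (Theorems 1 and 4). So the Euclidean version needs order $N/\nu^2$ iterations and the Hellinger version order $\sqrt N/\nu^2$. The original bound for the entropy is tight already for $N$ of order $\ln(1/\nu)$. Giving up separability does not help either: every strictly convex regularizer needs $\nu^{-2}/\mathrm{polylog}(1/\nu)$ iterations on samples of that size (Theorem 7).

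Warmuth et al. (2006) also report that both TotalBoost$_\nu$ and AdaBoost$^*_\nu$ (Rätsch & Warmuth, 2005) start slowly. We show that the two cases differ. When the weak learner has a constant guarantee, the slow start of AdaBoost$^*_\nu$ ends after $O(\ln N/\nu)$ iterations, whereas that of TotalBoost$_\nu$ can take up a constant fraction of its iteration bound (Theorem 5).

Two of our constructions make the algorithm count in binary on a tilted cube. This idea goes back to Klee and Minty (1972), and the inequalities that drive the counter are the cover inequalities of superincreasing knapsacks (Laurent & Sassano, 1992). The third uses rows of a Hadamard matrix, as Zhang et al. (2010) do. The main difficulty is that the weak learner cannot impose constraints at will, since each must be violated by at least $\nu$ when it arrives.

## 2. Preliminaries

We identify a hypothesis with the vector $\mathbf u\in[-1,1]^N$ whose $i$th entry is its prediction on example $i$ times the label. Its *edge* on a distribution $\mathbf d$ in the simplex $\mathcal P_N$ is $\mathbf d\cdot\mathbf u$. The *margin* of a convex combination of hypotheses is its smallest entry. By the minimax theorem, the best margin attainable with $\mathbf u^1,\dots,\mathbf u^t$ is
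$$\rho_t^*=\min_{\mathbf d\in\mathcal P_N}\max_{q\le t}\ \mathbf d\cdot\mathbf u^q. \tag{1}$$

**Assumption on the weak learner:** On every distribution it returns a hypothesis of edge at least $g$, its *guarantee*. A *maximizing* learner has a finite list of hypotheses and returns the first one of largest edge. Throughout, $N\ge8$ and $g,\nu\in(0,\frac12]$.

A *regularizer* is a continuous, strictly convex function $R$ on $\mathcal P_N$.

> **Algorithm 1** TotalBoost$_\nu$ with regularizer $R$
>
> 1. Let $\mathbf d^1$ minimize $R$ over $\mathcal P_N$.
> 2. For $t=1,2,\dots$
>    - (a) Send $\mathbf d^t$ to the weak learner and receive $\mathbf u^t$.
>    - (b) Let $\widehat\gamma_t=\min_{q\le t}\mathbf d^q\cdot\mathbf u^q-\nu$.
>    - (c) Let $\mathbf d^{t+1}$ minimize $R$ over $\{\mathbf d\in\mathcal P_N:\mathbf d\cdot\mathbf u^q\le\widehat\gamma_t\text{ for }q\le t\}$. Stop if this set is empty.
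> 3. Return a convex combination of margin $\rho^*_t$.

By (1), the returned margin exceeds $g-\nu$. All our results also hold for the variant that knows $g$ and uses $\widehat\gamma_t=g-\nu$. The original entropic algorithm stops as well when $\mathbf d^{t+1}$ has a zero entry. This never happens in our lower bounds, because their constraint sets contain positive distributions.

A *separable* regularizer has the form $R(\mathbf d)=\sum_i\varphi(d_i)$, where $\varphi$ is continuous on $[0,1]$ and $\varphi''$ is continuous and positive on $(0,1)$. The function $\varphi$ may depend on $N$. This covers both separable Bregman divergences and $f$-divergences to the uniform distribution. Define
$$\psi(x)=x\varphi''(x),\qquad \psi_*=\min_{[1/N,\,1/2]}\psi,\qquad \Psi=\int_{1/N}^{1/2}\varphi''(x)\,dx,\qquad \kappa=\frac{\Psi}{\psi_*}.$$
Since $\Psi=\int\psi(x)\,dx/x$, we have $\kappa\ge\ln(N/2)$. Equality holds exactly when, on $[\frac1N,\frac12]$, $\varphi$ is a multiple of $x\ln x$ plus an affine function.

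We call $\varphi$ *$A$-regular* if

- (a) $\varphi''(y)\le A\varphi''(x)$ whenever $x,y\in[\frac1N,\frac12]$ are within a factor 2 of each other;
- (b) $\varphi''\ge\varphi''(\frac1N)/A$ on $(0,\frac1N]$, and $N^2\int_0^{1/N}x\varphi''(x)\,dx\le A\varphi''(\frac1N)$;
- (c) $\varphi''\ge\varphi''(\frac12)/A$ on $[\frac12,1)$, and $\int_{1/2}^1(1-x)\varphi''(x)\,dx\le A\varphi''(\frac12)$.

The separable lower bounds use only (a). The examples below are regular with $A=4$, or with $A=\max\{4,1/p\}$ for order $p$. The Rényi and Tsallis divergences of one order have the same sublevel sets, so they give the same algorithm.

| Divergence | $\varphi''(x)$, up to scale | $\kappa$ |
|---|---|---|
| Relative entropy | $1/x$ | $\ln(N/2)$ |
| Binary entropies (LogitBoost) | $1/(x(1-x))$ | $(1-\frac1N)\ln(N-1)$ |
| Rényi or Tsallis, $p\in(0,2]$, $p\neq1$ | $x^{p-2}$ | $\big((N/2)^{\lvert p-1\rvert}-1\big)/\lvert p-1\rvert$ |
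| Hellinger ($p=\frac12$) | $x^{-3/2}$ | $\sqrt{2N}-2$ |
| Squared Euclidean ($p=2$) | $1$ | $N/2-1$ |
| Jensen–Shannon | $1/(x(1+Nx))$ | $\Theta(N)$ |

The letters $c$ and $C$ denote positive constants that depend at most on $A$.

## 3. Iteration Bound

We first express the argument of Warmuth et al. (2006) in terms of $\kappa$.

**Theorem 1** *If $\varphi$ is $A$-regular, then Algorithm 1 stops after at most $1+24A^3\kappa/\nu^2$ iterations.*

**Proof** Conditions (b) and (c) give $1/\varphi''(x)\le A(x+\frac1N)/\psi_*$ on $(0,1)$. By Cauchy–Schwarz, $\sum_i\varphi''(d_i)v_i^2\ge\psi_*\|\mathbf v\|_1^2/(2A)$. So $R$ is $\psi_*/(2A)$-strongly convex in the 1-norm.

The constraint sets are nested, and $(\mathbf d^t-\mathbf d^{t+1})\cdot\mathbf u^t\ge\nu$. Hence each iteration that does not stop increases $R$ by at least $\psi_*\nu^2/(4A)$. The maximum of $R$ is attained at a vertex, so its range is
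$$\int_{1/N}^1(1-x)\varphi''(x)\,dx+(N-1)\int_0^{1/N}x\varphi''(x)\,dx\le\Psi+A\varphi''(\tfrac12)+\tfrac AN\varphi''(\tfrac1N).$$
By (a), $\varphi''(\frac12)\le4A\Psi$ and $\varphi''(\frac1N)\le AN\Psi$. The range is therefore at most $6A^2\Psi$. ■

## 4. Forcing a Run

A *cut* is an affine function $W$ on $\mathcal P_N$, and it stands for the constraint $W\le0$. We can write $W(\mathbf d)=\mathbf w\cdot\mathbf d$, and the *norm* of $W$ is $\|\mathbf w\|_\infty=\max_{\mathcal P_N}|W|$. When cuts are issued one after another, the *current point* is the minimizer of $R$ subject to the cuts issued so far. The *depth* of a cut is its value at the point that was current just before it was issued.

For a subgradient $\boldsymbol\xi$ of $R$ at $\mathbf p$, let $G_{\mathbf p}(\mathbf d)=\boldsymbol\xi\cdot(\mathbf p-\mathbf d)$. The inequality $R(\mathbf d)\ge R(\mathbf p)-G_{\mathbf p}(\mathbf d)$ gives the usual optimality test.

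**Lemma 2** *If $\mathbf p$ is feasible and $G_{\mathbf p}\le0$ on the feasible set, then $\mathbf p$ is the current point. The second condition holds whenever $G_{\mathbf p}$ is a nonnegative combination of issued cuts.*

Deep cuts can be turned into hypotheses.

**Lemma 3** *Suppose that $W_1,\dots,W_T$ have norm at most $B$ and depth at least $8B\nu$, and that all of them are at most $-\eta<0$ at some $\mathbf d^*\in\mathcal P_N$. Then for some weak learner with guarantee $g$, Algorithm 1 has not stopped after $T$ iterations, and $\rho_T^*\le g-\nu-\eta/(4B)$.*

**Proof** Divide the cuts by $4B$, so that their norms are at most $\frac14$ and their depths at least $2\nu$. Put the cut $W_0=W_1-W_1(\mathbf d^1)+\nu$ in front. It has norm at most $\frac12$ and depth exactly $\nu$. It is tight at the next point, so $W_1$ still has depth at least $\nu$. As $W_0\le W_1$, all later points are unchanged.

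At the point where $W_t$ is issued, let the learner return $(g-\nu)\mathbf 1+\mathbf w_t$. Elsewhere let it return $g\mathbf 1$. All edges are at least $g$ and the first equals $g$. Thus $\widehat\gamma_t=g-\nu$ throughout, and the edge constraints are exactly the cuts. The margin bound follows by using $\mathbf d^*$ in (1). ■

### 4.1. Blocks of Examples

For separable $R$ we split the examples into three parts:

- one example whose weight $h=h(\mathbf d)$ we call the *height*;
- blocks $B_0,\dots,B_{n-1}$ of even size;
- a reservoir holding the remaining examples.

Block $l$ has a target mass $m_l$ and a base weight $x_l=m_l/|B_l|$. We require $\sum_l m_l\le\frac18$ and $x_l\ge4/N$, and we put $V_l(\mathbf d)=m_l-\sum_{i\in B_l}d_i$.

Let $\boldsymbol\chi_l$ be a balanced $\pm1$ vector on $B_l$, extended by zeros, and let $|a|\le m_l/2$. The block is *set with displacement $a$ along $\boldsymbol\chi_l$* if its weights are $x_l+a\chi_{l,i}/|B_l|$. In that case $V_l=0$, $\boldsymbol\chi_l\cdot\mathbf d=a$, and the weights lie in $[\frac12x_l,\frac32x_l]\subset[\frac2N,\frac14]$. Define the odd, increasing function
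$$s_l(a)=\tfrac12\big(\varphi'(x_l+a/|B_l|)-\varphi'(x_l-a/|B_l|)\big).$$

At a *full point* all blocks are set, the height lies in $[\frac14,\frac12]$, and the reservoir examples have a common weight $r$. The reservoir has at least $3N/4$ examples, so $r\le1/N$. The quantity $H(h)=\varphi'(h)-\varphi'(r)$ is a continuous increasing function of the height. It satisfies
$$|s_l|\le H/2,\qquad H\ge\varphi'(\tfrac14)-\varphi'(\tfrac1N)\ge\Psi/(1+2A), \tag{2}$$
where the last step uses (a) to compare $[\frac14,\frac12]$ with $[\frac18,\frac14]$.

On a set block the gradient of $R$ has entries $\varphi'(r)+\mu_l+s_l(a)\chi_{l,i}$ with $\mu_l\ge0$. So at a full point $\mathbf p$ with height $\bar h$ and displacements $\bar a_l$,
$$G_{\mathbf p}=\Gamma_{\mathbf p}+\sum_l\mu_lV_l,\qquad \Gamma_{\mathbf p}(\mathbf d)=H(\bar h)\big(\bar h-h(\mathbf d)\big)+\sum_ls_l(\bar a_l)(\bar a_l-\boldsymbol\chi_l\cdot\mathbf d). \tag{3}$$

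At a *partial point* some blocks are set and all other examples have a common weight $r$. Again $r\le1/N$, and $r$ decreases as more blocks are set. Formula (3) holds without the height term and with the sums restricted to the set blocks. A block that is not set has $V_l/m_l=1-r/x_l\in[\frac34,1]$.

### 4.2. Binary Counters

Write $t_0,\dots,t_{n-1}$ for the bits of an integer $0\le t<2^n$. For $s\ge1$, let $l(s)$ be the position of the lowest one-bit of $s$, and put
$$\pi(s)=s-2^{l(s)},\qquad Z(s)=\{j>l(s):s_j=0\}.$$
The *ancestors* of $t$ are $t,\pi(t),\pi(\pi(t)),\dots,0$. We use three elementary facts.

- (B1) The map $s\mapsto l(s)$ is a bijection from the nonzero ancestors of $t$ to the one-bits of $t$. For these $s$ we have $Z(s)=\{j>l(s):t_j=0\}$.
- (B2) If $1\le s\le t$ and $s$ is not an ancestor of $t$, then $t_j=1$ for some $j\in Z(s)$. (Take the highest bit in which they differ.)
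- (B3) If $\pi(s)\le t<s$, then $t_j=0$ for $j=l(s)$ and for all $j\in Z(s)$.

## 5. Lower Bounds

We first match Theorem 1 with a maximizing learner. We then treat fixed precision and the slow start, and finally drop separability.

### 5.1. Separable Regularizers

The weak learner will impose a tilted floor on the height, so that every step of a counter raises the height slightly. A rise of order $\nu^2/\kappa$ per step is enough to override the regularizer's own preferences among the bits.

**Theorem 4** *There is a $c=c(A)>0$ with the following property. Let $\varphi$ be $A$-regular and let $\ln(\kappa/\nu)\le c\min\{N,1/\nu\}$. Then there is a finite list of hypotheses with maximum margin $g$ on which Algorithm 1 with the maximizing learner has not stopped after $T\ge c\kappa/\nu^2$ iterations, and $\rho_T^*\le g-\frac{33}{32}\nu$.*

**Proof** *Parameters.* Let $\omega=C_0\nu$ for an absolute constant $C_0\ge1$ fixed at the end. For an integer $n$ chosen below, put
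$$m_l=\tfrac1{32}\big((l+1)^{-2}+1/n\big),\qquad |B_l|=2\max\{1,\lfloor m_l/(8x_*)\rfloor\},$$
where $\psi(x_*)=\psi_*$. The masses sum to less than $\frac18$. We will have
$$m_l\ge\tfrac1{32n}\ge\max\{4\omega,\ 8/N\}. \tag{4}$$
It follows that $x_l\ge4/N$ and $x_*/(32(l+1)^2)\le x_l\le8x_*$. Condition (a) then gives
$$s_l(2\omega)\le\frac{2\omega x_l}{m_l}\max_{[x_l/2,\,3x_l/2]}\varphi''\le C(l+1)^C\psi_*\omega\le C_1\psi_*\omega\,(\tfrac32)^l,$$
where $C_1\ge1$ depends only on $A$. Put
$$\delta=2C_1(1+2A)\,\omega^2/\kappa,\qquad c_l=\delta\big(2^{l+1}-(\tfrac32)^l\big),$$
and let $n$ be the largest integer with $2^{n+1}\delta\le\frac18$. Then $\sum_lc_l\le\frac18$ and $2^n=\Theta(\kappa/\nu^2)$. For small $c$, the hypothesis of the theorem gives $n\ge1$ and (4).

Fix one balanced vector $\boldsymbol\chi_l$ on each block, and define the affine functions
$$b_l=\frac{\boldsymbol\chi_l\cdot\mathbf d}{\omega}-1+\frac{2V_l}{m_l},\qquad F=\tfrac14+\sum_lc_lb_l-h,\qquad K_s=1-b_{l(s)}-\sum_{j\in Z(s)}b_j.$$
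On a set block the displacements $0,\omega,2\omega$ give $b_l=-1,0,1$. A block that is not set at a partial point has $b_l\in[\frac12,1]$. We issue the cuts
$$V_0,\ -b_0,\ V_1,\ -b_1,\ \dots,\ V_{n-1},\ -b_{n-1},\quad F,\quad K_1,\dots,K_{2^n-1}.$$

*The current points.* If block $l$ is set at $\mathbf p$, then
$$\bar a_l-\boldsymbol\chi_l\cdot\mathbf d=\omega\big(b_l(\mathbf p)-b_l\big)+2\omega V_l/m_l. \tag{5}$$
By (3), (5) and Lemma 2, the first $2n$ cuts lead through partial points. The cut $V_l$ sets block $l$ with displacement $0$, and the cut $-b_l$ changes this displacement to $\omega$.

Let $\mathbf p_t$ be the full point with $b_l=t_l$ for all $l$ and with $F=0$. We claim that $F$ leads to $\mathbf p_0$ and $K_t$ leads to $\mathbf p_t$. Feasibility follows from (B1) and (B2). By (3) and (5),
$$G_{\mathbf p_t}=HF+\sum_lf_l\,(t_l-b_l)+\sum_l\mu_l'V_l,\qquad f_l=Hc_l+\omega s_l(\bar a_l),\quad\mu'_l\ge0.$$
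By (B1), with $s$ running over the nonzero ancestors of $t$,
$$\sum_lf_l(t_l-b_l)=\sum_sf_{l(s)}K_s+\sum_{j:\,t_j=0}\Big(f_j-\sum_{l<j}t_lf_l\Big)(-b_j).$$
We have $c_j-\sum_{l<j}c_l=\delta(\frac32)^j$. Together with (2) this gives
$$f_j-\sum_{l<j}f_l\ge\big(H\delta-2C_1\psi_*\omega^2\big)(\tfrac32)^j\ge0.$$
All coefficients are thus nonnegative, and Lemma 2 proves the claim.

*Making each cut the most violated one.* The cuts $-b_l$ have depth 1, and so do the cuts $K_s$ by (B3). Let $\widetilde V_l$ and $\widetilde F$ be $V_l$ and $F$ divided by their depths, which lie in $[\frac34m_l,m_l]$ and $[\frac18,\frac14]$.

At the partial points of the run, all $b_l$ lie in $[-1,1]$ and at most one is negative. Since $r$ decreases along the run, at these points
$$\widetilde V_l\le1,\qquad -b_l\le1,\qquad\widetilde F\le4,\qquad K_s\le2.$$
At the points $\mathbf p_t$ we have $K_s\le1$. So if we use the cuts $8\widetilde V_l$, $-8b_l$, $2\widetilde F$ and $K_s$, then each has the largest value of all at the moment it is issued.

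Now replace the first cut by $\widetilde V_0$, and subtract $8\widetilde V_0$ from all the others. The others become nonpositive at $\mathbf d^1$. Their values at later points do not change, because $\widetilde V_0=0$ there. Each old cut is a nonnegative combination of its replacement and the first cut, so the run does not change either.

Finally multiply all cuts by $\nu$. The blocks are disjoint, and $n$ and $1/m_l$ are at most $1/\omega$ by (4). Hence the norms are at most an absolute constant times $\nu/\omega$. We choose $C_0$ to make this at most $\frac12$.

List the hypotheses $(g-\nu)\mathbf 1+\mathbf w$ in the order of the cuts, and append $g\mathbf 1$. The first cut has depth $\nu$ and the others have depth at least $\nu$. So the maximizing learner returns the hypotheses in order, and $\widehat\gamma_t=g-\nu$ throughout. The maximum margin of the whole list is $g$ by (1).

*The margin.* Take a positive $\mathbf d^*$ with height $\frac34$, all $\boldsymbol\chi_l\cdot\mathbf d^*=3\omega$, $V_0=-m_0/32$, and $V_l=-m_l/16$ for $l\ge1$. There $b_l\in[\frac{15}8,2]$ and $\widetilde V_0\in[-\frac1{24},-\frac1{32}]$. Each of $8\widetilde V_l$ (for $l\ge1$), $-8b_l$, $2\widetilde F$ and $K_s$ is at most $-\frac12$. So all the final cuts are at most $-\nu/32$ at $\mathbf d^*$, and (1) completes the proof. ■

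Condition (a) implies $\kappa\le N^C$, so the theorem applies with $\nu=1/N$ for all large $N$. Therefore *a family of $A$-regular divergences has an $O(\ln N/\nu^2)$ iteration bound if and only if $\kappa=O(\ln N)$*. By the proof of Theorem 1, the rescaled function $\varphi/\psi_*$ then satisfies the criterion of Warmuth et al. (2006).

### 5.2. Fixed Precision and the Slow Start

The counter needs mass of order $\nu$ for each bit, so it is of no use when $\nu$ is fixed and $N$ grows. The next construction displaces only two blocks. Its cuts come in pairs whose large parts cancel. Each member of a pair is deep, but their sum is a floor that lies only slightly above the previous one.

**Theorem 5** *Let $\varphi$ be $A$-regular, let $\nu\le2^{-12}$ and $g=2^{-10}$, and let $k$ be a power of two with $4\le k\le N/128$. For some weak learner with guarantee $g$, Algorithm 1 still has $\rho_T^*<0$ after*
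$$T\ge c\min\Big\{k,\ \frac{\Psi}{\psi(1/k)\,\nu^2}\Big\}$$
*iterations.*

**Proof** *Parameters.* Use two blocks of size $k$ and mass $\frac1{32}$, and write $s(\cdot)=s_0(\cdot)=s_1(\cdot)$. Put
$$\omega=64\nu,\quad \sigma=s(\omega),\quad \delta=\sigma\omega/H(\tfrac14),\quad M=\min\{k,\lfloor1/(24\delta)\rfloor\},\quad V=V_0+V_1.$$
By (2), $\delta\le\omega\le\frac1{64}$. By (a), $\sigma\le C\omega\psi(1/k)$, so $M$ is at least the bound claimed for $T$.

For $0\le j\le M$ choose a nonconstant row $\boldsymbol\chi^j$ of the Sylvester–Hadamard matrix on the block $B_{j\bmod2}$, using no row twice on the same block. Put $a_j(\mathbf d)=\boldsymbol\chi^j\cdot\mathbf d$. By orthogonality, a displacement along $\boldsymbol\chi^j$ affects only $a_j$.

Let $h_1=\frac14$, and $h_j=\frac38+3(j-2)\delta$ for $j\ge2$. For $1\le j\le M$ define two full points:

- $\mathbf p_j$ has height $h_j$, $a_j=\omega$ and $a_{j-1}=-\omega_j$;
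- $\mathbf q_j$ has height $h_j'$, $a_j=0$ and $a_{j-1}=-\omega$.

Here $\omega_j\in(0,\omega]$ is given by $s(\omega_j)=\theta_j\sigma$ with $\theta_j=H(h_j)/H(h'_j)$, and $h_j'\in[h_j,h_j+\delta]$ solves
$$H(h_j)(h'_j-h_j)+\theta_j\sigma(\omega-\omega_j)=\sigma\omega. \tag{6}$$
A solution exists because the left side is continuous in $h_j'$, vanishes at $h_j$, and is at least $\sigma\omega$ at $h_j+\delta$. All heights are at most $\frac12$. From (3) and (6) we get
$$\Gamma_{\mathbf p_j}=H(h_j)(h_j-h)+\sigma(\omega-a_j)+\theta_j\sigma(\omega_j+a_{j-1}),\qquad\theta_j\Gamma_{\mathbf q_j}=\Gamma_{\mathbf p_j}+\sigma a_j. \tag{7}$$

Set $S_{-1}=S_0=0$, and for $j\ge1$ define
$$S_j=a_j+V,\qquad E_j=\Gamma_{\mathbf p_j}/H(h_j)-V,\qquad L_{j-1}=E_j-S_{j-2}.$$
We issue $V_0,V_1,L_0,S_1,L_1,S_2,\dots,L_{M-1},S_M$. By (2), all these cuts have norm at most 8. The first two set the blocks with displacement 0. We claim that $L_{j-1}$ then leads to $\mathbf p_j$, and $S_j$ to $\mathbf q_j$.

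*Feasibility.* The cuts $V_0$ and $V_1$ vanish at all these points. From $\mathbf q_j$ on we have $S_j\le0$, and from $\mathbf p_j$ on we have $S_{j-2}=0$. It remains to check that $E_j\le0$ from $\mathbf p_j$ on. By (7), $\Gamma_{\mathbf p_j}$ vanishes at $\mathbf p_j$ and at $\mathbf q_j$. At later points it is at most $-3\delta H(h_j)+3\sigma\omega\le0$.

*Optimality.* Once $L_{j-1}$ is issued, $E_j=L_{j-1}+S_{j-2}$ is a sum of issued cuts. By (7),
$$\Gamma_{\mathbf p_j}=H(h_j)(E_j+V),\qquad\theta_j\Gamma_{\mathbf q_j}=H(h_j)E_j+\sigma S_j+(H(h_j)-\sigma)V.$$
All coefficients are nonnegative, so (3) and Lemma 2 prove the claim.

*Depths.* The cuts $V_0,V_1$ have depth at least $\frac3{128}\ge\omega$, and $S_j$ has depth $\omega$. When $L_j$ is issued, the current point has $a_j=a_{j+1}=V=0$, so $E_{j+1}\ge h_{j+1}-h\ge0$ there. For $j\le1$ this height difference is at least $\frac18-\delta\ge\omega$. For $j\ge2$ the term $-S_{j-1}$ contributes $\omega$. So all depths are at least $64\nu$.

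*The margin.* Let $\mathbf d^*$ be positive, have height $\frac34$, and be uniform with mass $\frac1{16}$ on each block. There $V_0=V_1=-\frac1{32}$, $S_j=-\frac1{16}$ for $j\ge1$, and $L_j\le-\frac14+2\delta+\frac18\le-\frac1{32}$. Apply Lemma 3 with $B=8$ and $\eta=\frac1{32}$. ■

For the orders $1\le p\le2$, taking $k$ of order $N$ gives $\Omega(\min\{N,\kappa/\nu^2\})$ iterations. In particular, the Euclidean algorithm can need $\Omega(N)$ iterations just to separate the sample, with $g$ and $\nu$ constant. For fixed $p\in[1,2)$ and large $N$, Theorems 4 and 5 together match Theorem 1 on the whole range $e^{-cN}\le\nu\le2^{-12}$. For $p<1$ and fixed $\nu$, balancing $k$ gives $\Omega(N^{(1-p)/(2-p)})$.

We now compare the entropic case with AdaBoost$^*_\nu$, which projects $\mathbf d^t$ onto the newest constraint only. The following bound is a variant of the standard calculation (Rätsch & Warmuth, 2005).

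**Proposition 6** *Against any weak learner with guarantee $g$, the combination formed by AdaBoost$^*_\nu$ after $t$ updates has margin at least $g-\nu-\ln N/(\nu t)$.*

**Proof** The update is $d^{q+1}_i=d^q_i e^{-\alpha_qu^q_i}/Z_q$, where $\alpha_q$ lowers the edge of $\mathbf u^q$ to $\widehat\gamma_q$. The edge falls with $\alpha_q$ at a rate equal to a variance of $\mathbf u^q$, which is at most 1. Hence $\alpha_q\ge\nu$. The relative entropy of $\mathbf d^{q+1}$ to $\mathbf d^q$ is $-\alpha_q\widehat\gamma_q-\ln Z_q\ge0$, so $\ln Z_q\le-\alpha_q(g-\nu)$. Now $d_i^{t+1}\le1$ gives $\sum_q\alpha_qu_i^q\ge(g-\nu)\sum_q\alpha_q-\ln N$. ■

So for $N\ge\ln N/\nu^2$, the learner of Theorem 5 keeps the margin of the original TotalBoost$_\nu$ negative for $\Omega(\ln N/\nu^2)$ iterations. No learner with the same guarantee can do this to AdaBoost$^*_\nu$ for more than $O(\ln N/\nu)$ iterations.

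### 5.3. Arbitrary Regularizers

We now assume no symmetry, smoothness or growth condition. We find a line along which most level sets of $R$ are nearly flat, and run a counter beside it. Each cut corrects the tilt of the floor, and the counter skips the heights at which flatness fails.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. For every regularizer $R$ on $\mathcal P_N$ and every $\nu\le c$, there is a weak learner with guarantee $g$ for which Algorithm 1 still has $\rho^*_T<g-2\nu$ after*
$$T\ge c\min\Big\{2^N,\ \frac1{\nu^2\ln^{13}(1/\nu)}\Big\}$$
*iterations.*

**Proof** For an absolute constant $C_0\ge1$ fixed at the end, put
$$\omega=C_0n^3\nu,\qquad w=20n^2\omega,\qquad\delta=8000n^3w^2,$$
where $n\ge1$ is the largest integer with $n\le N-2$ and $2^{n+1}\delta\le1$. It suffices to force $2^{n-1}$ iterations. Note that $w\le1/(170n^{3/2})$.

*Coordinates.* Split the examples into $n+2$ nonempty groups. Our cuts depend only on the masses of the groups. We may therefore replace $R$ by its minimum over the distributions with given group masses. This is a strictly convex function on $\mathcal P_{n+2}$, and it is continuous in the interior.

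Scale this simplex by $12(n+2)$ about its center, which we take as the origin. It then contains the Euclidean ball of radius 12 and lies in the ball of radius $36n$. Choose orthonormal coordinates $(h,\mathbf z)\in\mathbb R\times\mathbb R^n$ so that $\mathbf v=(1,\mathbf 0)$ maximizes $R$ over the unit ball. Let
$$\Omega=\{(h,\mathbf z):2\le h\le10,\ \|\mathbf z\|_2\le\tfrac12\}.$$

For $\mathbf x=(h_{\mathbf x},\mathbf z_{\mathbf x})\in\Omega$, the point $\mathbf v$ lies strictly between $\mathbf x$ and the point $(0,-\mathbf z_{\mathbf x}/(h_{\mathbf x}-1))$ of the unit ball. Thus $R(\mathbf x)>R(\mathbf v)$. A subgradient $\boldsymbol\xi=(\alpha,\boldsymbol\zeta)$ at $\mathbf x$ therefore separates $\mathbf x$ from the unit ball, that is, $\|\boldsymbol\xi\|_2<\boldsymbol\xi\cdot\mathbf x$. This gives $\alpha>0$ and $\|\boldsymbol\zeta\|_2\le20\alpha$. Fix one subgradient at each point and divide $G_{\mathbf x}$ by $\alpha$, so that
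$$G_{\mathbf x}(h,\mathbf z)=h_{\mathbf x}-h+\boldsymbol\beta_{\mathbf x}\cdot(\mathbf z-\mathbf z_{\mathbf x}),\qquad\|\boldsymbol\beta_{\mathbf x}\|_2\le20.$$
For every point $\mathbf y$ of the simplex,
$$R(\mathbf y)\le R(\mathbf x)\ \Longrightarrow\ G_{\mathbf x}(\mathbf y)\ge0. \tag{8}$$
In particular, for $\mathbf x,\mathbf y\in\Omega$,
$$h_{\mathbf y}-h_{\mathbf x}>20\|\mathbf z_{\mathbf y}-\mathbf z_{\mathbf x}\|_2\ \Longrightarrow\ R(\mathbf y)>R(\mathbf x). \tag{9}$$

*A line with mostly flat level sets.* Let $L=\lfloor1/(4\sqrt n\,w)\rfloor$, and consider the grid $\{0,w,\dots,(L-1)w\}^n$. Let $\mathbf z$ be a grid point, $\mathbf z'=\mathbf z\pm w\mathbf e_i$ and $h\in[3,9]$. By (9) there is a unique height $\Lambda(h)=\Lambda_{\mathbf z,\mathbf z'}(h)$ in $[2,10]$ with $R(\Lambda(h),\mathbf z')=R(h,\mathbf z)$, and $|\Lambda(h)-h|\le20w$. The map $\Lambda$ is continuous and increasing, and its inverse is $\Lambda_{\mathbf z',\mathbf z}$.

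Put $I(\mathbf z,\mathbf z')=\int_5^7(h-\Lambda(h))\,dh$, so that $|I|\le40w$. The formula for the integral of an inverse function gives
$$\int_5^7(h-\Lambda(h))\,dh+\int_{\Lambda(5)}^{\Lambda(7)}(h-\Lambda^{-1}(h))\,dh=\frac{(\Lambda(7)-7)^2-(\Lambda(5)-5)^2}2.$$
Moving the limits of the second integral to 5 and 7 changes it by at most $800w^2$. Hence
$$I(\mathbf z,\mathbf z')+I(\mathbf z',\mathbf z)\le1000w^2. \tag{10}$$

Define $D_i(h,\mathbf z)=2h-\Lambda_{\mathbf z,\mathbf z+w\mathbf e_i}(h)-\Lambda_{\mathbf z,\mathbf z-w\mathbf e_i}(h)$. This is the sum of the values of $G_{(h,\mathbf z)}$ at two points on the level set of $(h,\mathbf z)$. Both values are nonnegative by (8).

Sum $\int_5^7D_i\,dh$ along a grid row in direction $i$. All but two terms pair up as in (10), so the average over the row is at most $1000w^2+80w/L\le2000nw^2$. Thus some grid point $\mathbf z_0$ has
$$\int_5^7\sum_iD_i(h,\mathbf z_0)\,dh\le2000n^2w^2.$$
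Call $\tau\in[5,7]$ *good* if $\sum_iD_i(\tau,\mathbf z_0)\le\delta$. The heights that are not good have measure at most $1/(4n)$.

Write $G_\tau$ for $G_{(\tau,\mathbf z_0)}$. Suppose that $\tau$ is good, $\mathbf x\in\Omega$ and $R(\mathbf x)\ge R(\tau,\mathbf z_0)$. At the $2n$ points of the level set above $\mathbf z_0\pm w\mathbf e_i$ we have $G_{\mathbf x}\ge0$ and $G_\tau\le\delta$. The difference $Q=G_{\mathbf x}-G_\tau$ is an affine function of $\mathbf z$ alone, so
$$w\|\nabla Q\|_\infty\le Q(\mathbf z_0)+\delta. \tag{11}$$

*Preparing the counter.* Put $\mathbf b=(b_0,\dots,b_{n-1})=(\mathbf z-\mathbf z_0)/\omega$. If $\|\mathbf b\|_\infty\le3$, then $\|\mathbf z\|_2\le\frac12$ and $20\|\mathbf z-\mathbf z_0\|_2\le1/(50n)$. Let $h_j=3+j/n$, and define
$$Y_j=G_{h_j}+\frac{1+b_j}{8n}\quad(0\le j<n),\qquad Y_n=G_4+\frac1{8n}\sum_jb_j.$$

For $j=0,\dots,n-1$ in turn we issue the cut $-b_j$, preceded by $Y_j$ if the current point has $b_j>-\frac12$. We check the depths. The point $(h_j,\mathbf z_0)$ satisfies all cuts of earlier stages, so the current point has $G_{h_j}\ge0$ by (8). Hence $Y_j$, if issued, has depth at least $1/(16n)$. The point with $h=h_j-1/(8n)$ and $\mathbf b=-3\mathbf e_j$ is then feasible, and by (9) it has smaller $R$ than $(h_j,\mathbf z_0)$. So the next point also has $G_{h_j}\ge0$, and $Y_j\le0$ forces $b_j\le-1$. In either case $-b_j$ has depth at least $\frac12$.

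Next we issue $Y_n$ if the current point has $\sum_jb_j\ge1$. The point $(4,\mathbf z_0)$ is feasible before and after, so the current point has $G_4\ge0$ at both times. Thus $Y_n$ has depth at least $1/(8n)$, and it forces $\mathbf b=\mathbf 0$. In either case we end at a point with
$$\mathbf b\ge\mathbf 0,\qquad\textstyle\sum_jb_j<1,\qquad h\le4+\frac1{50}. \tag{12}$$
All $Y_j$ are negative wherever $h\ge4.9$ and $\|\mathbf b\|_\infty\le2$.

*The counter.* Put $\lambda=1+1/n$, $\varepsilon=1/(10n)$ and $c_l=\delta(1+\lambda)^l$. Then
$$c_j-\lambda\sum_{l<j}c_l=\delta,\qquad\sum_lc_l\le2^{n+1}\delta\le1.$$
Let $\tau_t=\tau_0+\sum_lc_lt_l$, and let $\mathcal T$ be the set of $t<2^n$ such that $\tau_s$ is good for every ancestor $s$ of $t$. If $\tau_0$ is uniform in $[5,6]$, then each $t$ misses $\mathcal T$ with probability at most $(n+1)/(4n)\le\frac12$. Fix $\tau_0$ so that $|\mathcal T|\ge2^{n-1}$. The set $\mathcal T$ is closed under taking ancestors.

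We issue $F=G_{\tau_0}+\sum_lc_lb_l$, which has depth at least $\frac12$ by (12). Then, for the nonzero $s\in\mathcal T$ in increasing order, we issue
$$K_s=\frac{G_{\tau_s}-G_{\tau_{\pi(s)}}}{c_{l(s)}}-b_{l(s)}-\lambda\sum_{j\in Z(s)}b_j.$$
The numerator equals $c_{l(s)}\ge\delta$ at $\mathbf z_0$. By (11), the fraction is therefore $1+\mathbf r_s\cdot\mathbf b$ for a vector with $\|\mathbf r_s\|_1\le2n\omega/w=\varepsilon$.

For $t\in\mathcal T$, let $\Phi_t(\mathbf b)\in\mathbb R^n$ be the following vector of slacks. Its $l$th entry is $b_l$ if $t_l=0$. If $t_l=1$, it is $-K_s$ for the ancestor $s$ with $l(s)=l$. Summing $c_{l(s)}K_s$ over the nonzero ancestors of $t$ telescopes, and by (B1) it yields
$$G_{\tau_t}=F-\sum_ly_l\,\Phi_t(\mathbf b)_l,\qquad y_l=\begin{cases}c_l&\text{if }t_l=1,\\ c_l-\lambda\sum_{j<l}t_jc_j&\text{if }t_l=0.\end{cases} \tag{13}$$
Every $y_l$ is at least $\delta$.

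The linear part of $\Phi_t$ is $\mathrm{Id}+X-E$, where $X$ collects the terms with $\lambda$ and $E$ those with $\mathbf r_s$. The matrix $X$ maps zero-bit coordinates to one-bit coordinates, so $X^2=0$. Also $\|X\|_\infty\le n$ and $\|E\|_\infty\le\varepsilon$. Hence the linear part has an inverse of $\infty$-norm at most $3n$.

Let $\mathbf b^t$ be the zero of $\Phi_t$. It has $b^t_l=0$ where $t_l=0$, and $b_l^t=1+\mathbf r_s\cdot\mathbf b^t\in[1-2\varepsilon,1+2\varepsilon]$ where $t_l=1$. Let $\mathbf p_t$ be the point with $\mathbf b=\mathbf b^t$ and $F=0$. By (13), $G_{\tau_t}(\mathbf p_t)=0$. So the height of $\mathbf p_t$ is within $\frac1{50}$ of $\tau_t$, and $\mathbf p_t\in\Omega$.

We claim that $F$ leads to $\mathbf p_0$ and $K_t$ leads to $\mathbf p_t$. For feasibility it remains to check $K_s$ when $s<t$ is not an ancestor of $t$. By (B2),
$$K_s(\mathbf p_t)\le1+2\varepsilon-\lambda(1-2\varepsilon)\le0.$$

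For optimality, note that $G_{\tau_t}(\mathbf p_t)=0$ implies $R(\mathbf p_t)\ge R(\tau_t,\mathbf z_0)$. So (11) applies to $Q=G_{\mathbf p_t}-G_{\tau_t}$. Since $Q$ vanishes at $\mathbf p_t$, we have $Q(\mathbf z_0)\le2n\omega\|\nabla Q\|_\infty\le\frac w2\|\nabla Q\|_\infty$. Hence $\|\nabla Q\|_\infty\le2\delta/w$, and
$$|Q|\le\varepsilon\delta\,\|\mathbf b-\mathbf b^t\|_\infty\le3n\varepsilon\delta\,\|\Phi_t(\mathbf b)\|_\infty\le\delta\,\|\Phi_t(\mathbf b)\|_\infty.$$
On the feasible set $F\le0$ and $\Phi_t\ge\mathbf 0$, so (13) gives $G_{\tau_t}\le-\delta\|\Phi_t(\mathbf b)\|_\infty$. Thus $G_{\mathbf p_t}\le0$ there, and Lemma 2 proves the claim.

If $s$ is the successor of $t$ in $\mathcal T$, then $\pi(s)\le t<s$, because $\pi(s)\in\mathcal T$. By (B3), $K_s$ has depth at least $1-2\varepsilon$.

*Realizing the cuts.* We have issued at least $2^{n-1}$ cuts, each of depth at least $1/(16n)$. On the simplex, each $G_{\mathbf x}$ is $O(n)$ and $\|\mathbf b\|_1=O(n^2/\omega)$. So the norms are $O(n^2/\omega)$, and for large $C_0$ they are at most $B=1/(128n\nu)$. At the point with $h=10$ and $\mathbf b=(2,\dots,2)$, every cut is at most $-\frac12$. Lemma 3 now gives $\rho_T^*\le g-\nu-16n\nu$. ■

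## 6. Conclusion

The Pythagorean analysis ignores all constraints but the newest. Nevertheless, for regular separable divergences and small $\nu$ it gives the true worst case of the totally corrective algorithm, up to a factor depending on $A$. The entropy stands out because its curvature $x\varphi''(x)$ is the same at every scale of weights. Any imbalance can be exploited by placing the counter at the flattest scale.

With $N=\lceil2\log_2(1/\nu)\rceil$ examples, the center of gravity method needs $O(\ln^2(1/\nu))$ iterations, while every strictly convex regularizer needs $\nu^{-2+o(1)}$. A substantially faster totally corrective algorithm must therefore choose its distribution by some rule other than minimizing a fixed convex function. The level method based on Steiner points of Loginov et al. (2026) is a recent example of such a rule.

Our bounds leave some gaps. The hypotheses are real valued, as the protocol allows, and we do not know whether the same bounds hold for $\pm1$ valued ones. For fixed $\nu$ and orders $p<1$, the exponent of $N$ lies between $(1-p)/(2-p)$ and $1-p$. Theorem 7 loses a polylogarithmic factor, and its weak learner does not maximize the edge.

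## References

Ben-Tal, A., & Nemirovski, A. (2005). Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Programming*, *102*, 407–456.

Kivinen, J., & Warmuth, M. (1999). Boosting as entropy projection. *COLT'99*.

Klee, V., & Minty, G. (1972). How good is the simplex algorithm? *Inequalities III* (pp. 159–175). Academic Press.

Klein, P., & Young, N. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Computing*, *44*, 1154–1172.

Laurent, M., & Sassano, A. (1992). A characterization of knapsacks with the max-flow-min-cut property. *Operations Research Letters*, *11*, 105–110.

Lemaréchal, C., Nemirovskii, A., & Nesterov, Y. (1995). New variants of bundle methods. *Math. Programming*, *69*, 111–147.

Levin, A. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, *6*, 286–290.

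Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., & Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Naghibi, T., & Pfister, B. (2014). A boosting framework on grounds of online learning. arXiv:1409.7202.

Newman, D. (1965). Location of the maximum on unimodal surfaces. *J. ACM*, *12*, 395–398.

Rätsch, G., & Warmuth, M. (2005). Efficient margin maximizing with boosting. *J. Mach. Learn. Res.*, *6*, 2131–2152.

Warmuth, M., Glocer, K., & Rätsch, G. (2007). Boosting algorithms for maximizing the soft margin. *NIPS'07*.

Warmuth, M., Liao, J., & Rätsch, G. (2006). Totally corrective boosting algorithms that maximize the margin. *ICML'06*.

Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2010). Lower bounds on rate of convergence of cutting plane methods. *NIPS'10*.
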